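\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DD}{\mathsf{D}}
\newcommand\norm[1]{\left\| #1\right\|}

\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Failure of Approximate Controllability]
{Explicit and Generic Failure of Approximate Controllability for Semilinear Heat Equations with a Positive Memory Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $z_t=\Delta z+f(z)+\int_0^tM(t,s)g(z(s))\,ds+1_\omega u$ with Dirichlet conditions, where $f$ and $g$ are globally Lipschitz, $M$ is a positive $C^1$ kernel, and $\overline\omega$ does not contain the whole boundary. We give an explicit real-analytic, increasing function $g$, arbitrarily close to the identity in the Lipschitz norm, for which the equation is not approximately controllable in any time, whatever $f$ is. The same holds for almost every Lipschitz $g$, in the sense of prevalence. When the memory is linear and nonzero, as in systems of FitzHugh--Nagumo type, it holds for almost every Lipschitz $f$. In all these cases the reachable set of a bounded initial state is nowhere dense, and no target, not even zero, can be approached from all initial states. The reason is an a priori estimate: near the uncontrolled boundary, the initial and final states bound the whole trajectory, independently of the control.
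\end{abstract}

\maketitle

\section{Introduction}

A mathematical model always leaves something out, so a property of a control system is useful only if it survives the effects that were neglected. Guevara and Leiva \cite{GL} conjecture that controllability survives impulses, delays and suitable memory terms. They prove this for the approximate controllability of a class of parabolic equations whose memory term is uniformly bounded. Their method, which goes back to Bashirov et al.\ (see \cite{BG}), applies a large control during a short final interval. A delayed term has no time to see this control, and a bounded memory hardly reacts to it. We ask what happens when the memory does react, and we find that the conjecture does not extend to globally Lipschitz memory terms.

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded smooth domain and let $\omega\subset\Omega$ be open and nonempty. Consider
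\begin{equation}\label{eq:sys}
\left\{
\begin{array}{ll}
z_t=\Delta z+f(z)+\displaystyle\int_0^tM(t,s)\,g(z(s,x))\,ds+\zeta+1_\omega u &\text{in }(0,\tau)\times\Omega,\\
z=0 &\text{on }(0,\tau)\times\partial\Omega,\\
z(0)=z_0 .
\end{array}
\right.
\end{equation}
Here $f,g:\R\to\R$ are globally Lipschitz, $u\in L^2((0,\tau)\times\Omega)$ is the control, $z_0\in L^\infty(\Omega)$, and $\zeta\in L^\infty((0,\tau)\times\Omega)$ is a disturbance. There is a unique mild solution, which belongs to $C([0,\tau];L^2)\cap L^2(0,\tau;H^1_0)$. We write $\norm{\cdot}_q$ for the $L^q$ norm, and we assume:
\begin{enumerate}
\item[(H1)] $\partial\Omega\not\subset\overline\omega$.
\item[(H2)] $M$ is $C^1$ on $\{0\le s\le t\}$, and there is $k\ge0$ such that $M(t,s)/(t-s)^k$ has a positive lower bound on each bounded subset of $\{0\le s<t\}$.
\end{enumerate}
These hypotheses hold for every $\omega\Subset\Omega$ and every positive $C^1$ kernel.

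Let $\RR(\tau,z_0)$ be the set of all final states $z(\tau)$ obtained with $\zeta=0$. The system is \textbf{approximately controllable} on $[0,\tau]$ if $\RR(\tau,z_0)$ is dense in $L^2(\Omega)$ for every $z_0$.

Without memory this property holds for every globally Lipschitz $f$, by the theorem of Fabre, Puel and Zuazua \cite{FPZ}, although superlinear absorption can destroy it \cite{FZ2}. It also holds for linear heat equations with various scalar convolution kernels \cite{BI,HP,ZG}, including \eqref{eq:sys} with $f=0$, $M=1$ and $g$ linear \cite{ZG}. The negative results of \cite{GI,HP,ZG}, and the recent ones of Souza and Vanlaere \cite{SV} for space-dependent kernels, concern \emph{exact} null controllability of linear equations, which can be restored for certain kernels by moving the control region \cite{CZZ}. The survey \cite{CCEM} lists nonlinear models among the open questions.

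Fix $x_*\in\partial\Omega\setminus\overline\omega$ and $0<\rho_*\le1$ with $B(x_*,3\rho_*)\cap\omega=\emptyset$, and put
$$D_\rho=\Omega\cap B(x_*,\rho),\qquad Q_\rho=(0,\tau)\times D_\rho .$$
We say that $(f,g)$ has \textbf{bounded transients} if for all $\tau_0,L>0$ there is $C$ such that, for every control and every $\tau\le\tau_0$,
\begin{equation}\label{eq:BT}
\norm{z_0}_\infty+\norm{\zeta}_\infty+\norm{z(\tau)}_2<L
\quad\Longrightarrow\quad \norm{z}_{L^\infty(Q_{\rho_*})}\le C .
\end{equation}
The heat equation does not have this property, since a nonzero trajectory from $0$ to $0$ can be multiplied by any constant. Our first result gives a sufficient condition for it.
\begin{enumerate}
\item[(H3)] $g$ is convex, and there is $\epsilon_0>0$ such that, whenever $|y|$ is large, the interval $[y-|y|^{1-\epsilon_0},y+|y|^{1-\epsilon_0}]$ contains an interval of length one to which the measure $g''$ gives mass at least $|y|^{-1/(7d+28)}$.
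\end{enumerate}

\begin{teo}\label{teo:explicit}
Assume {\rm(H1)} and {\rm(H2)}. Let $f,g$ be globally Lipschitz, and let $g$ or $-g$ satisfy {\rm(H3)}. For each $\tau_0$ there is $C$ such that every solution of \eqref{eq:sys} with $\tau\le\tau_0$ satisfies
$$\norm{z}_{L^\infty(Q_{\rho_*})}\le C\bigl(1+\norm{z_0}_\infty+\norm{\zeta}_\infty+\norm{z(\tau)}_2\bigr)^{10}.$$
In particular $(f,g)$ has bounded transients.
\end{teo}

For example, let $q=15(d+4)$ and
\begin{equation}\label{eq:example}
g(y)=y+\varepsilon\sum_{j\ge1}\frac{\sqrt{1+(y-j^q)^2}+\sqrt{1+(y+j^q)^2}-2\sqrt{1+j^{2q}}}{j^2}.
\end{equation}
For every $\varepsilon>0$ this function is real-analytic and convex, and $|g'-1|\le4\varepsilon$. Its slope increases by at least $\varepsilon j^{-2}/2$ across the unit intervals centered at $\pm j^q$, so (H3) holds with $\epsilon_0=1/(2q)$.

The second result shows that the phenomenon is typical, and that it also occurs with linear memory. Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. For positive integers $\alpha,p$ define
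$$
\psi_{n,j}(y)=\psi\bigl(n^\alpha(2^{-n}|y|-1)-j\bigr),\qquad
\gamma_\xi=\sum_{n\ge1}n^p\sum_{0\le j<n^\alpha}\xi_{n,j}\,\psi_{n,j},
$$
where the $\xi_{n,j}\in\{0,1\}$ are independent fair coins. The $\psi_{n,j}$ have disjoint supports, $\gamma_\xi$ is smooth, and uniformly in $\xi$
\begin{equation}\label{eq:gamma}
|\gamma_\xi(y)|\le C\log^p(2+|y|),\qquad |\gamma_\xi'(y)|\le C(1+|y|)^{-1/2}.
\end{equation}

\begin{teo}\label{teo:generic}
Assume {\rm(H1)} and {\rm(H2)}. There are $\alpha$ and $p$, depending only on $d$ and $k$, such that for all globally Lipschitz $f_0,g_0$:
\begin{enumerate}[\rm(A)]
\item almost surely, $(f_0,\,g_0+\gamma_\xi)$ has bounded transients;
\item if $g_0(y)=\beta y$ with $\beta\ne0$, then almost surely $(f_0+\gamma_\xi,\,g_0)$ has bounded transients.
\end{enumerate}
\end{teo}

Part (B), with $M=e^{-(t-s)}$ and $\beta=-1$, applies to
$$z_t=\Delta z+f(z)-v+1_\omega u,\qquad v_t=z-v,\qquad v(0)=0 .$$
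This is the FitzHugh--Nagumo system, whose control was studied in \cite{BFMR}, with a Lipschitz nonlinearity in place of the cubic one. The consequences for controllability are as follows.

\begin{teo}\label{teo:control}
Assume {\rm(H1)} and {\rm(H2)}. Let $(f,g)$ be a globally Lipschitz pair with bounded transients and with $g$ not constant, as in Theorem \ref{teo:explicit} and, almost surely, in Theorem \ref{teo:generic}. Then for every $\tau>0$:
\begin{enumerate}[\rm(a)]
\item $\RR(\tau,z_0)$ is nowhere dense in $L^2(\Omega)$ for every $z_0\in L^\infty(\Omega)$;
\item for every target $z_1\in L^2(\Omega)$, the states $z_0\in C_c^\infty(\Omega)$ such that $z_1\notin\overline{\RR(\tau,z_0)}$ are dense in $L^2(\Omega)$.
\end{enumerate}
In particular \eqref{eq:sys} is not approximately controllable in any time, not even to zero.
\end{teo}

The mechanism is the following. A trajectory that is small at both ends and large in between must turn around in time, and it lingers near its turning value. The memory therefore records the fine structure of the nonlinearity at that value. Since the turning value varies with $x$, the record is rough in $x$, and a distant control of comparable size cannot erase it.

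Several ingredients come from elsewhere. That memory keeps roughness in place is known for the initial data of linear equations \cite{WZZ,SV}, and the proof of Theorem \ref{teo:control}(b) uses concentrating data like those of \cite{SV}. We choose the scale by a doubling argument, as in \cite{PQS}. Lemma \ref{lem:cells} is a local version of determining volume elements \cite{JT}, iterated on shrinking domains as in \cite{CE}. Metric entropy was used by Shirikyan \cite{Sh} to disprove exact controllability. He compares the size of the reachable set with that of a ball, while we count nonlinearities.

\section{Linear System Estimates}\label{sec:linear}

Throughout, $\tau\le\tau_0$. The constants $C,c>0$ may depend on $\tau_0$ and the fixed data, but not on $\tau$ or on the solution. Let $T(t)$ be the Dirichlet heat semigroup and $G(t,x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$.

For $0<\theta<1$, let $|w|_{1+\theta}$ be the sum of four quantities: $\sup|w|$, the Lipschitz constant of $w$ in $x$, the $\frac{1+\theta}2$-H\"older seminorm of $w$ in $t$, and the $\theta$-H\"older seminorm of $\nabla w$ for the distance $|x-x'|+|t-t'|^{1/2}$. We use the local $L^q$ and Schauder estimates \cite[Ch.~IV]{LSU} in the following rescaled form. Let $\rho\le2\rho_*$ and $0<\ell\le\rho/2$. If $w_t-\Delta w=F$ in $(t_0-\ell^2,\tau)\times D_\rho$ and $w=0$ on $\partial\Omega$, then
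\begin{equation}\label{eq:reg}
|w|_{1+\theta}\le C_\theta\ell^{-2}\bigl(\norm w_\infty+\norm F_\infty\bigr),\qquad
\norm{w_t}_\infty\le C\ell^{-2}\bigl(\norm w_\infty+\norm F_{C^{1/2}}\bigr),
\end{equation}
where the left sides are taken over $(t_0,\tau)\times D_{\rho-\ell}$. The same holds for concentric balls in $\Omega$. Solutions that vanish at $t=0$ are extended by zero to $t<0$, so for them \eqref{eq:reg} holds down to $t=0$.

The difference of two solutions of \eqref{eq:sys} is governed by an operator
$$\LL w=w_t-\Delta w-a\,w-\int_0^tM(t,s)\,b(s,x)\,w(s,x)\,ds ,$$
where $a(t,x)$ and $b(t,x)$ are difference quotients of the nonlinearities. The estimates below depend on $a,b$ only through their $L^\infty$ bounds, and the Dirichlet condition is always understood. By Gronwall's inequality, a solution in the whole cylinder satisfies
\begin{equation}\label{eq:gronwall}
\norm w_\infty\le C\bigl(\norm{w(0)}_\infty+\norm{\LL w}_\infty\bigr).
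\end{equation}
For bounded $S$, let $w_S$ solve $\LL w_S=S$ with $w_S(0)=0$, and put
$$[S]=\Bigl\|\int_0^\tau|S(t,\cdot)|\,dt\Bigr\|_{d}.$$

\begin{lemma}\label{lem:dom}
Almost everywhere in $\Omega$,
$$\int_0^\tau|w_S|\,dt\le C[S],\qquad |w_S(t)|\le C[S]+C\int_0^tT(t-s)|S(s)|\,ds .$$
The last integral is at most $C\sup_s\norm{S(s)}_d$. If $S=0$ on $(t-\eta,t)\times\Omega$, it is also at most $C\eta^{-d/2}[S]$.
\end{lemma}

\begin{proof}
Since $T(t)$ is positive, there is a constant $\Lambda$ such that
\begin{equation}\label{eq:duh}
|w_S(t)|\le\int_0^tT(t-s)\Bigl(\Lambda|w_S(s)|+\Lambda\int_0^s|w_S|+|S(s)|\Bigr)ds .
\end{equation}
Let $\lambda=2\Lambda+1$, $Y=\int_0^\tau e^{-\lambda t}|w_S|\,dt$ and $\Sigma=\int_0^\tau|S|\,dt$. Then $Y\le(\lambda-\Delta)^{-1}(2\Lambda Y+\Sigma)$, and iteration gives $Y\le(1-\Delta)^{-1}\Sigma$. As $\norm{T(t)}_{L^d\to L^\infty}\le Ct^{-1/2}$, the first inequality follows. Inserting it in \eqref{eq:duh} and iterating gives the second. The last two assertions follow from the same bound on $T(t)$ and from $\norm{T(t)}_{L^1\to L^\infty}\le Ct^{-d/2}$.
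\end{proof}

The next lemma shows that polynomially many averages determine the effect of the control with exponential accuracy.

\begin{lemma}\label{lem:cells}
Let $\rho_*\le\rho\le2\rho_*$, $0<\ell\le\rho/2$, let $m\ge1$ be an integer, and put $\mathcal N=(m/\ell)^{4(d+1)}$. There are at most $C\mathcal N$ subsets of $Q_\rho$, called cells, independent of $a,b$ and each of measure at least $c\tau/\mathcal N$, with the following property.

Let $\LL w=S+S'$ in $Q_\rho$, and extend $S$ by zero. Suppose that $|S'|$, $2^{-m}|w|$ and $2^{-m}|S|$ in $Q_\rho$, $|w(0)|$ in $D_\rho$, and the absolute values of the means of $w$ over the cells are all at most $\delta$. Then
$$\norm{w-w_S}_{L^\infty(Q_{\rho-\ell})}\le C\delta+C\tau^{-1}\mathcal N\,[S].$$
\end{lemma}

\begin{proof}
Let $\ell'=\ell/m$ and $\eta=c\ell'^4$, with $c$ small. Divide $(0,\tau)$ into $\lceil1/\eta\rceil$ equal intervals $I$, and take a maximal $\eta$-separated set $\{x_i\}$ in $D_{\rho-\ell'}$. The cells are the sets $I\times(\Omega\cap B(x_i,\eta))$.

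Let $w'$ solve $\LL w'=S'1_{Q_\rho}$ with $w'(0)=w(0)1_{D_\rho}$, and put $w^*=w-w_S-w'$. Then $\LL w^*=0$ in $Q_\rho$ and $w^*(0)=0$ in $D_\rho$. By \eqref{eq:gronwall}, $|w'|\le C\delta$ and $|w^*|\le C2^m\delta$ in $Q_\rho$. By Lemma \ref{lem:dom}, the means of $w^*$ are bounded by $\delta^*=C\delta+C\tau^{-1}\mathcal N[S]$.

Let $\rho-\ell+\ell'\le\rho'\le\rho$. Almost every point of $Q_{\rho'-\ell'}$ lies in a cell contained in $Q_{\rho'-\ell'/2}$. By \eqref{eq:reg}, the oscillation of $w^*$ on that cell is at most $C\ell'^{-2}\eta^{1/2}\norm{w^*}_{L^\infty(Q_{\rho'})}$. Hence, for $c$ small,
$$\norm{w^*}_{L^\infty(Q_{\rho'-\ell'})}\le\tfrac12\norm{w^*}_{L^\infty(Q_{\rho'})}+\delta^* .$$
Applying this $m$ times proves the lemma.
\end{proof}

Finally, a small final state prevents the accumulated memory from having a sharp peak. Fix $\chi_1\in C_c^\infty(B(0,1/2))$ with $0\le\chi_1\le1$ and $\chi_1=1$ on $B(0,1/4)$.

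\begin{lemma}\label{lem:probe}
Let $B=B(x_0,r)\subset\Omega$, $0<\kappa\le r^2\le\min(1,\tau)$ and $0<\epsilon<1/2$. Put $P=(\tau-r^2,\tau)\times B$ and $\Gamma(x)=\chi_1((x-x_0)/r)\,G(\kappa,x-x_0)$. Suppose that $V$ and $V_t$ are bounded in $P$, that $\norm{w(\tau)}_{L^2(B)}\le\delta$, and that
$$w_t-\Delta w=aw+V+S',\qquad |w|\le\EE,\qquad |S'|\le\delta\qquad\text{in }P .$$
Let $X=r^{-d-6}\kappa^{-\epsilon}\EE+\kappa^{-d-2}\delta$.
\begin{enumerate}[\rm(i)]
\item If $\norm{V(t)}_{L^d(B)}+\norm{V_t(t)}_{L^d(B)}\le\EE$ for $\tau-r^2<t<\tau$, then $|\int V(\tau)\Gamma\,dx|\le C_\epsilon X$.
\item If $|V|+|V_t|\le\EE$ in $P$, then $|\int V(\tau)\Delta\Gamma\,dx|\le C_\epsilon X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a cutoff $\vartheta(t)$ at scale $r^2$, equal to $1$ for $t\ge\tau-r^2/8$ and to $0$ for $t\le\tau-r^2/4$. Put $s=\tau-t+\kappa$ and
$$\varphi=\vartheta(t)\,\chi_1((x-x_0)/r)\,G(s,x-x_0),\qquad \varrho=\varphi_t+\Delta\varphi .$$
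The function $\varrho$ is supported where $s+|x-x_0|^2\ge cr^2$. So for $j\le2$,
\begin{gather*}
|\Delta^j\varrho|\le Cr^{-d-2-2j},\qquad \norm{\Delta^j\varphi(t)}_1\le Cs^{-j},\\
\norm{\varphi(t)}_{d/(d-1)}\le Cs^{-1/2},\qquad \norm{\Delta^j\Gamma}_2\le C\kappa^{-j-d/4}.
\end{gather*}
For $i=0,1$, test the equation with $\Delta^{i+1}\varphi$. In the term containing $V$, write $\Delta^{i+1}\varphi=\Delta^i\varrho-\Delta^i\varphi_t$ and integrate by parts in $t$. This gives
\begin{align*}
\int V(\tau)\Delta^i\Gamma={}&-\int w(\tau)\Delta^{i+1}\Gamma+\iint_P\bigl((aw+S')\Delta^{i+1}\varphi+V_t\,\Delta^i\varphi\bigr)\\
&+\iint_P\bigl(w\,\Delta^{i+1}\varrho+V\Delta^i\varrho\bigr).
\end{align*}
Since $\int s^{-1}dt\le C_\epsilon\kappa^{-\epsilon}$, the bounds above prove (i). They also control every term in (ii) except $\iint aw\,\Delta^2\varphi$.

For this term apply \eqref{eq:reg} with $\theta=1-2\epsilon$. On $(\tau-r^2/4,\tau)\times B(x_0,3r/4)$ we get $|w|_{1+\theta}\le\EE':=C_\epsilon r^{-2}(\EE+\delta)$. Averaging $w(\tau)$ over balls of radius $\kappa/4$ gives $|w(\tau)|\le C\kappa^{-d/2}\delta+\kappa\EE'$ on $B(x_0,r/2)$. Thus $|w|\le C\kappa^{-d/2}\delta+C\EE's^{1-\epsilon}$ on the support of $\varphi$. The term is therefore at most $C\kappa^{-1-d/2}\delta+C_\epsilon\kappa^{-\epsilon}\EE'\le C_\epsilon X$.
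\end{proof}

\section{Lack of Controllability of the Semilinear System}\label{sec:semilinear}

In this section $n$ is a large integer. We write $X\preceq Y$ if $X\le n^{c}Y$ for all large $n$, \emph{with an exponent $c$ that depends only on $d$ and $k$}. How large $n$ must be may depend on all the fixed data, but not on the solution or on $\xi$.

\subsection{Large trajectories turn around}
Every solution of \eqref{eq:sys} is bounded on $Q_{2\rho_*}$. Indeed, if $z\in L^q(Q_\rho)$ with $\rho\le3\rho_*$, then $z_t-\Delta z\in L^q(Q_\rho)$. The local $L^q$ estimates for $z-T(t)z_0$ then improve the integrability on a smaller set, and finitely many steps reach $L^\infty$.

Put
$$R=2^n,\qquad A=n^{15},\qquad r=n^{-20},\qquad \rho_n=\rho_*(2-1/n).$$
For $0\le\theta\le1$, let $D^\theta$ and $Q^\theta$ denote $D_\rho$ and $Q_\rho$ with $\rho=(1-\theta)\rho_n+\theta\rho_{n+1}$. We call a solution \emph{$n$-critical} if
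$$\norm z_{L^\infty(Q^0)}\ge4R\qquad\text{and}\qquad\norm z_{L^\infty(Q^1)}<8R .$$
By taking the largest $n$ for which the first inequality holds, we see that
\begin{equation}\label{eq:doubling}
\norm z_{L^\infty(Q_{\rho_*})}\ge2^{n_0+2}\quad\Longrightarrow\quad z\text{ is $n$-critical for some }n\ge n_0 .
\end{equation}
The next lemma uses no property of the control except that it does not act in $Q^1$.

\begin{lemma}\label{lem:fold}
Fix globally Lipschitz $f_0,g_0$ with $f_0(0)=g_0(0)=0$. Let $n$ be large, let $\lambda\le R^{1/2}$, and let $z$ be an $n$-critical solution of \eqref{eq:sys} with
$$\norm{z_0}_\infty+\norm\zeta_\infty+\norm{z(\tau)}_2+\sup_{[-8R,8R]}\bigl(|f-f_0|+|g-g_0|\bigr)\le\lambda .$$
Then there is $h$, vanishing on $\partial\Omega$ and at $t=0$, such that $|z-h|\le C\lambda$,
\begin{equation}\label{eq:h}
h_t-\Delta h=f_0(h)+\int_0^tM(t,s)g_0(h(s))\,ds\quad\text{in }Q^1,
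\end{equation}
and the following hold.
\begin{enumerate}[\rm(a)]
\item $|h|_{11/6}+|h_t|_{11/6}\le AR$ on $Q^{3/4}$.
\item If $(t,x)\in\overline{Q^{1/2}}$ and $|h(t,x)|\ge R/2$, then $4r^2\le t\le\tau-4r^2$ and $B(x,2r)\subset\Omega$.
\item For one choice of sign, $H(x)=\max_t(\pm h(t,x))$ passes from $0$ to at least $3R$ along a segment in $\overline{D^0}$ of length at most $2$. If $x$ is on this segment, $H(x)\ge R$, and the maximum is attained at $t_0$, then
$$|h(t,x)-h(t_0,x)|\le AR\,|t-t_0|^{3/2}\qquad\text{for }|t-t_0|\le1 .$$
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\zeta'=\zeta+(f-f_0)(z)+\int_0^tM\,(g-g_0)(z)\,ds$ is bounded by $C\lambda$ in $Q^1$. Let $\tilde z$ solve the globally Lipschitz Dirichlet problem
$$\tilde z_t-\Delta\tilde z=f_0(z)-f_0(z-\tilde z)+\int_0^tM\,\bigl(g_0(z)-g_0(z-\tilde z)\bigr)ds+\zeta'1_{Q^1},\qquad\tilde z(0)=z_0 .$$
By \eqref{eq:gronwall}, $|\tilde z|\le C\lambda$. The function $h=z-\tilde z$ satisfies \eqref{eq:h}, and $|h|\le9R$ in $Q^1$.

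(a) Extend $h$ by zero to $t<0$ and use \eqref{eq:reg} three times, with $\ell=(\rho_{n+1}-\rho_n)/12\ge cn^{-2}$. The first estimate shows that $h$, and hence the right side of \eqref{eq:h}, is H\"older continuous. The second then bounds $h_t$, so the right side is Lipschitz in $t$. The first estimate now applies to the difference quotients of $h$ in $t$. The resulting bound is $C\ell^{-6}R\le AR$.

(b) Suppose $x\in\overline{D^{1/2}}$ and $|h(t,x)|\ge R/4$. By (a), $|h(t,\cdot)|\ge R/8$ on $\Omega\cap B(x,2r)$, so this ball does not meet $\partial\Omega$. This cannot happen at $t=\tau$, because $\norm{h(\tau)}_2\le CR^{1/2}$. Thus $|h(\tau,x)|<R/4$ and $h(0,x)=0$. The claim follows from $|h_t|\le AR$.

(c) Take a point of $D^0$ where $\max_t|h|\ge3R$, and move from it towards $x_*$ until $\partial\Omega$ is reached. This gives the segment. By (b), $t_0$ is an interior point, so $h_t(t_0,x)=0$, and the inequality follows from (a).
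\end{proof}

\subsection{Convex nonlinearities}

\begin{proof}[Proof of Theorem \ref{teo:explicit}]
Replacing $z$ by $-z$ if necessary, we assume that $g$ satisfies (H3). Put $f_0=f-f(0)$, $g_0=g-g(0)$ and
$$\lambda=1+|f(0)|+|g(0)|+\norm{z_0}_\infty+\norm\zeta_\infty+\norm{z(\tau)}_2 .$$
By \eqref{eq:doubling}, it suffices to show that $z$ is not $n$-critical when $n$ is large and $\lambda\le R^{1/10}$. Suppose it is. Take $h$ and $H$ from Lemma \ref{lem:fold}. We treat the sign $+$; the other case is the same, since (H3) covers both signs of $y$. Let $\nu$ be the unit direction of the segment, pointing away from the end where $H=0$, and put $\sigma=R^{-1/(d+4)}$.

\emph{Step 1. A turning point at which $g$ bends.}
The Lipschitz function $H$ goes from $R$ to $2R$ over a length at most $2$. So there is a point $x'$ of the segment with $R\le H(x')\le2R$ at which $\partial_\nu H$ exists and is at least $R/2$. If $t'$ is a maximum time at $x'$, then $H-h(t',\cdot)$ has a minimum at $x'$, and therefore $\partial_\nu h(t',x')\ge R/2$.

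For $0<\eta\le r$ the point $x=x'+\eta\nu$ is still on the segment, since $Ar<1$. If $t$ is a maximum time at $x$, then
\begin{align*}
\tfrac12R\eta-AR\eta^{11/6}&\le h(t',x)-h(t',x')\le H(x)-H(x')\\
&\le h(t,x)-h(t,x')\le\eta\,\partial_\nu h(t,x)+AR\eta^{11/6}.
\end{align*}
As $Ar^{5/6}\to0$, it follows that $\partial_\nu h(t,x)\ge R/4$, and that at these points $H$ takes every value in $(H(x'),H(x')+Rr/4)$. Apply (H3) at the midpoint of this interval. We obtain $y_0$ and $(t_0,x_0)$ with
$$h(t_0,x_0)=H(x_0)=y_0,\qquad\partial_\nu h(t_0,x_0)\ge R/4,\qquad g''\bigl([y_0-\tfrac12,y_0+\tfrac12]\bigr)\ge\tfrac12\sigma^{1/7}.$$

\emph{Step 2. The memory is rough near $x_0$.}
Define
$$W(x)=\int_0^\tau M(\tau,t)g_0(h(t,x))\,dt,\qquad \DD\phi(x)=\phi(x+\sigma\nu)+\phi(x-\sigma\nu)-2\phi(x).$$
By convexity,
$$\Theta(y,\eta):=g(y+\eta)+g(y-\eta)-2g(y)=\int\bigl(|\eta|-|y'-y|\bigr)_+\,g''(dy')\ge0 .$$
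Let $|x-x_0|\le r\sigma$. Since $g$ is Lipschitz, Lemma \ref{lem:fold}(a) gives, for every $t$,
$$\DD[g_0(h(t,\cdot))](x)\ge\Theta\bigl(h(t,x),\sigma\partial_\nu h(t,x)\bigr)-CAR\sigma^{11/6}.$$
Suppose moreover that $|t-t_0|\le(r\sigma)^{2/3}$. Since $\sigma$ is exponentially small in $n$, Lemma \ref{lem:fold} gives
$$|h(t,x)-y_0|\le2ARr\sigma\le R\sigma/20,\qquad\partial_\nu h(t,x)\ge R/5,\qquad 0<t\le\tau-r^2 .$$
For these $t$ we have $\Theta\ge R\sigma^{8/7}/20$ and $M(\tau,t)\ge cr^{2k}$. For all other $t$, both $\Theta$ and $M$ are nonnegative. Since $\frac87+\frac23=\frac{38}{21}$, we conclude that
\begin{equation}\label{eq:lower}
\DD W\ge c\,r^{2k+1}R\sigma^{38/21}-CAR\sigma^{11/6}\qquad\text{on }B(x_0,r\sigma).
\end{equation}

\emph{Step 3. The final state forbids this.}
By \eqref{eq:h}, $W=h_t(\tau)-\Delta h(\tau)-f_0(h(\tau))$ in $B(x_0,2r)$, in the sense of distributions. Let $\varphi\ge0$ be a standard mollifier of mass one supported in $B(x_0,r\sigma)$. Using Lemma \ref{lem:fold}(a) for $h_t$, and $\norm{h(\tau)}_2\le C\lambda$, we get
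\begin{align*}
\int\varphi\,\DD W&=\int\varphi\,\DD h_t(\tau)-\int\bigl(h(\tau)\,\Delta\DD\varphi+f_0(h(\tau))\,\DD\varphi\bigr)\\
&\le2AR\sigma^{11/6}+C(r\sigma)^{-2-d/2}\lambda .
\end{align*}
Here $\sigma^{-2-d/2}\lambda\le R^{3/5}\le R\sigma^2$. Comparison with \eqref{eq:lower} yields $\sigma^{38/21}\preceq\sigma^{11/6}$, that is, $\sigma^{-1/42}\preceq1$. This is false for large $n$.
\end{proof}

\subsection{Almost every nonlinearity}
Without convexity, the contributions of different times to the memory may cancel. We show that the control has too few effective parameters to arrange this, except for a small fraction of the functions $\gamma_\xi$.

\begin{proof}[Proof of Theorem \ref{teo:generic}]
Constants can be absorbed in $\zeta$, so we assume $f_0(0)=g_0(0)=0$. The integer $\alpha$ will be taken large in terms of $d$ and $k$, and
$$p=1+\alpha(4d+9),\qquad J=n^\alpha,\qquad N=8d .$$
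Fix integers $\tau_0$ and $L$. Let $\mathcal B_n$ be the set of $\xi$ for which there is an $n$-critical solution with $\tau\le\tau_0$ satisfying the hypothesis of \eqref{eq:BT}, where now the control may act on all of $\Omega\setminus D^1$. Such a control can compensate for any change of the $\xi_{n',j}$ with $n'\ge n+3$, so $\mathcal B_n$ depends on finitely many coins. We will prove that
\begin{equation}\label{eq:prob}
\mathbb P(\mathcal B_n)\le2^{-n}\qquad\text{for large }n .
\end{equation}
The theorem then follows from the Borel--Cantelli lemma and \eqref{eq:doubling}, after intersecting over all $\tau_0$ and $L$.

Fix all the coins except those of level $n$, and regard $\xi$ as a point of $\{0,1\}^J$. For each $\xi\in\mathcal B_n$ choose one such solution $z^\xi$. Lemma \ref{lem:fold} applies to it with $\lambda=Cn^p$.

\emph{Step 1. Coding the solutions.}
By Lemma \ref{lem:fold}(b), $\tau\ge8r^2$. Let $\tau'=8^{-n}\lfloor8^n\tau\rfloor$. By \eqref{eq:reg} with $\ell=r$, we have $|z^\xi(\tau)-z^\xi(\tau')|\le Cr^{-2}R\,8^{-n/2}$ on $D^{3/4}$. Hence $\norm{z^\xi(\tau')}_{L^2(D^{3/4})}\le L+1$. We restrict everything to $[0,\tau']$ and write $\tau$ for $\tau'$. Properties (a)--(c) of Lemma \ref{lem:fold} remain true, with $3r^2$ in place of $4r^2$.

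Put $F_i=D^{i/(4N)}$ for $0\le i\le N$. Take the cells of Lemma \ref{lem:cells}, with $m=2n$, for the pair $D^{1/2}\subset D^1$ and for the pairs $F_{i+1/2}\subset F_{i+1}$, $i=0,\dots,N-1$. In each case $\mathcal N\preceq1$ and $\tau^{-1}\preceq1$. The \emph{code} of $\xi$ consists of $\tau$ and the integer parts of the means of $z^\xi$ over all these cells. Since $|z^\xi|<8R$ there, the number of codes is at most $2^{K-n}$, where $K=n^{c_0}$ and the integer $c_0$ depends only on $d$. So \eqref{eq:prob} follows if each code belongs to at most $2^{J-K}$ points $\xi$.

Fix a code, and let $h$ be the function that Lemma \ref{lem:fold} associates with one solution having this code. If $z,z'$ have this code, then $|\LL(z-z')|\le Cn^p$ in $Q^1$, where $\LL$ is formed with the difference quotients of $f_0$ and $g_0$. Lemma \ref{lem:cells} with $S=0$ shows that every $z^\xi$ with this code satisfies $|z^\xi-h|\le Cn^p$ in $Q^{1/2}$. Consequently
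\begin{equation}\label{eq:freeze}
|\gamma_\xi(z^\xi)-\gamma_\xi(h)|\le C\log^pn=o(n)\qquad\text{in }Q^{1/2}.
\end{equation}
To see this, use the second bound in \eqref{eq:gamma} where $|h|\ge n^{2p}$, and the first bound elsewhere.

\emph{Step 2. Choosing $K$ coins.}
For $0\le j<J$ define the occupation time
$$m_j(x)=\int_0^\tau\psi_{n,j}(h(t,x))\,dt,\qquad x\in\overline{F_N}.$$
These functions are continuous and nonnegative, and $\sum_jm_j\le\tau_0$. By Lemma \ref{lem:fold}(c), there is $x\in\overline{F_0}$ with $H(x)=R(1+(j+\frac12)/J)$. At this point $\psi_{n,j}(h)=1$ during a time at least $(4AJ)^{-2/3}$. Thus, if $\alpha$ is large,
$$J^{-3/4}\le\sup_{F_0}m_j\le\dots\le\sup_{F_N}m_j\le\tau_0 .$$
Hence for each $j$ there is an integer $i<N$ with $\sup_{F_{i+1}}m_j\le J^{1/N}\sup_{F_i}m_j$. Also, at least half of the indices satisfy $\norm{m_j}_{L^1(F_N)}\le C/J$. By the pigeonhole principle, there are one integer $i<N$, one number $\mu\ge J^{-3/4}$, and a set $\mathcal J$ of at least $cJ/\log J$ indices $j$, each with a point $x_j\in\overline{F_i}$, such that
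$$m_j(x_j)\ge\mu,\qquad\sup_{F_{i+1}}m_j\le2\mu J^{1/N},\qquad\norm{m_j}_{L^1(F_{i+1})}\le C\mu J^{-1/4}.$$
Since $N=8d$, interpolation gives
\begin{equation}\label{eq:Ld}
\norm{m_j}_{L^d(F_{i+1})}\le C\EE\quad(j\in\mathcal J),\qquad\text{where }\EE=\mu J^{-1/N}\ge J^{-1}.
\end{equation}

Join two distinct indices $j,j'\in\mathcal J$ if $m_{j'}(x_j)$ or $m_j(x_{j'})$ exceeds $\mu J^{-1/8}$. At any point, at most $\tau_0J^{7/8}$ of the functions $m_{j'}$ exceed this value. So the graph has average degree at most $2\tau_0J^{7/8}$. By Tur\'an's theorem it has an independent set of size at least $|\mathcal J|/(1+2\tau_0J^{7/8})\ge J^{1/9}$. If $\alpha\ge9c_0$, we can therefore choose $\KK\subset\mathcal J$ with $|\KK|=K$ and
\begin{equation}\label{eq:indep}
m_{j'}(x_j)\le\mu J^{-1/8}\qquad\text{for distinct }j,j'\in\KK .
\end{equation}
It remains to show that two points $\xi,\xi'$ that have our code and agree outside $\KK$ are equal.

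\emph{Step 3. The code determines these coins.}
Suppose instead that $\xi_j\ne\xi'_j$ for some $j\in\KK$. Put
$$w=n^{-p}(z^\xi-z^{\xi'}),\qquad v=\sum_{j'\in\KK}(\xi_{j'}-\xi'_{j'})\psi_{n,j'},\qquad W=\int_0^\tau M(\tau,t)\,v(h(t))\,dt ,$$
and
$$\delta=n^{1-p},\qquad\kappa=J^{-4},\qquad\epsilon=1/(8N).$$
Our choice of $p$ gives $\kappa^{-d-2}\delta=J^{-1}\le\EE$. By \eqref{eq:freeze}, $\LL w=S+S'$ in $(0,\tau)\times F_{i+1}$, where $|S'|\le\delta$ and
$$S=\int_0^tM(t,s)v(h(s))\,ds\ \text{ in case (A)},\qquad S=v(h)\ \text{ in case (B)}.$$
Let $\Sigma=\sum_{j'\in\KK}m_{j'}$. By \eqref{eq:Ld}, $\norm\Sigma_{L^d(F_{i+1})}\preceq\EE$, so $[S]\preceq\EE$ when $S$ is extended by zero. For large $n$ the hypotheses of Lemma \ref{lem:cells} hold with this $\delta$, and $\norm{w(\tau)}_{L^2(F_{i+1})}\le\delta$. By Lemma \ref{lem:fold}(b), the ball $B=B(x_j,r)$ lies in $F_{i+1/2}$, and $v(h)=0$ for $t>\tau-3r^2$. Therefore
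\begin{equation}\label{eq:close}
|w-w_S|\preceq\EE\qquad\text{in }(0,\tau)\times B .
\end{equation}
Take $P$ and $\Gamma$ as in Lemma \ref{lem:probe}, centered at $x_j$. We claim that
\begin{equation}\label{eq:upper}
\Bigl|\int W\Gamma\,dx\Bigr|\preceq\kappa^{-\epsilon}\EE=\mu J^{-1/(2N)}.
\end{equation}

In case (A) we have $|S|\le C\Sigma$. By Lemma \ref{lem:dom} and \eqref{eq:close}, $|w|\preceq\EE$ in $(0,\tau)\times B$. Let $V=\int_0^tM(t,s)(bw+v(h))\,ds$. In $P$ we have $|V|+|V_t|\preceq\EE+\Sigma$, so Lemma \ref{lem:probe}(i) applies. Since $|V(\tau)-W|\preceq\EE$ in $B$, \eqref{eq:upper} follows.

In case (B), Lemma \ref{lem:dom} and \eqref{eq:close} give $\int_0^\tau|w|\,dt\preceq\EE$ in $B$ and $|w|\preceq\EE$ in $P$. Let $V=\beta\int_0^tM(t,s)w\,ds$. Then $|V|\preceq\EE$ in $(0,\tau)\times B$ and $|V_t|\preceq\EE$ in $P$. Multiplying the equation for $w$ by $M(\tau,\cdot)$ and integrating in time, we find in $B$
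\begin{align*}
W={}&-\beta^{-1}\Delta V(\tau)+M(\tau,\tau)w(\tau)-M(\tau,0)w(0)\\
&-\int_0^\tau\bigl(\partial_sM(\tau,s)\,w+M(\tau,s)(aw+V+S')\bigr)\,ds .
\end{align*}
Test this identity with $\Gamma$. Lemma \ref{lem:probe}(ii) controls the first term. The second contributes at most $C\kappa^{-d/4}\delta$, and the others are $\preceq\EE$ pointwise. This proves \eqref{eq:upper}.

On the other hand, (H2) and \eqref{eq:indep} give
$$|W(x_j)|\ge c\,r^{2k}\mu-CK\mu J^{-1/8}.$$
On $B$ the function $W$ is bounded by $C$ and has Lipschitz constant at most $CAJ$. Hence $|\int W\Gamma-W(x_j)|\preceq J\kappa^{1/2}=J^{-1}$. Combining these facts with \eqref{eq:upper} yields $\mu\preceq\mu J^{-1/(2N)}$, that is,
$$n^{\alpha/(2N)}\preceq1 .$$
The exponent implicit here comes only from $A$, $r$, $K$ and $\tau^{-1}\mathcal N$, so it does not depend on $\alpha$. For $\alpha$ large in terms of $d$ and $k$, we have a contradiction. This proves \eqref{eq:prob}.
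\end{proof}

\subsection{Reachable states}

\begin{proof}[Proof of Theorem \ref{teo:control}]
(a) By \eqref{eq:BT}, a sequence in $\RR(\tau,z_0)$ that converges in $L^2(\Omega)$ is uniformly bounded on $D_{\rho_*}$. So $\overline{\RR(\tau,z_0)}$ consists of functions that are bounded on $D_{\rho_*}$. Such functions form a proper subspace of $L^2(\Omega)$, which has empty interior.

(b) Here $\tau$ is fixed and constants may depend on it. Choose $y_*$ at which $g'$ exists and is not zero. The functions $\bar z\in C_c^\infty(\Omega)$ that equal $y_*$ on some ball $B(\bar x,4r)\subset D_{\rho_*/2}$, with $4r^2\le\tau$, are dense in $L^2(\Omega)$. Fix one of them; from now on $r$ is this fixed radius. We show that $\bar z$ is a limit of smooth states from which $z_1$ cannot be approached.

Take $\phi\in C_c^\infty(\R^d)$ with $\int G(1,x)\Delta\phi\,dx\ne0$, and let $U(t)=G(t)*\Delta^2\phi$. Then
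$$|\nabla^iU(t,x)|\le C(1+t+|x|^2)^{-(d+4+i)/2},\qquad i=0,1 .$$
Let $\sigma=2^{-n}$ and $K=n^{4d+6}$, and choose $x_1,\dots,x_K\in B(\bar x,r)$ at mutual distances at least $r/K$. For $\xi\in\{0,1\}^K$ put
$$U_j(t,x)=U\Bigl(\frac t{\sigma^2},\frac{x-x_j}\sigma\Bigr),\qquad z_0^\xi=\bar z+\sigma\sum_j\xi_jU_j(0,\cdot).$$
These states belong to $C_c^\infty(\Omega)$ and tend uniformly to $\bar z$. Suppose, for arbitrarily large $n$, that each $z_0^\xi$ is the initial state of a solution $z^\xi$ with $\zeta=0$ and $\norm{z^\xi(\tau)-z_1}_2\le\sigma^{2d+9}$. By \eqref{eq:BT}, $|z^\xi|\le C$ in $Q_{\rho_*}$.

Take the cells of Lemma \ref{lem:cells} with $\rho=\rho_*$, $\ell=\rho_*/2$ and $m=5n$. The means of $z^\xi$ over them, rounded down to multiples of $\sigma^4$, form one of $2^{O(n^{4d+5})}<2^K$ lists. So there are $\xi\ne\xi'$ such that all the means of $w=(z^\xi-z^{\xi'})/\sigma$ are bounded by $\sigma^3$. We may assume that $\xi_j=1$ and $\xi'_j=0$ for some $j$. We have $\LL w=0$ in $Q_{\rho_*}$, where $a$ and $b$ are the difference quotients of $f$ and $g$.

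Fix $\chi\in C_c^\infty(B(\bar x,4r))$ equal to $1$ on $B(\bar x,3r)$. Let
$$w^0=\chi\sum_{j'}(\xi_{j'}-\xi'_{j'})U_{j'},\qquad\Sigma=\int_0^\tau|w^0|\,dt .$$
Since $\int_0^\infty|U_{j'}|\,dt\le C\sigma^2(1+|x-x_{j'}|/\sigma)^{-d-2}$, we have $\norm\Sigma_d\preceq\sigma^3$. Also $|w^0|\le CK\sigma^5$ for $t\ge\tau/4$. The function $w-w^0$ vanishes at $t=0$, its means over the cells are $\preceq\sigma^3$ in absolute value, and
$$|\LL(w-w^0)|\le C\bigl(|w^0|1_{\{t<\tau/4\}}+\Sigma+K\sigma^5\bigr)\quad\text{in }Q_{\rho_*}.$$
Lemmas \ref{lem:dom} and \ref{lem:cells} now give, in $D_{\rho_*/2}$,
\begin{equation}\label{eq:layer}
\int_0^\tau|w-w^0|\,dt\preceq\sigma^3,\qquad|w(t)|\preceq\sigma^3\quad\text{for }t\ge\tau/2 .
\end{equation}
Apply Lemma \ref{lem:probe}(i) on $B(x_j,r)$, with $V=\int_0^tM\,bw\,ds$, $\kappa=\sigma^2$, $\epsilon=1/4$ and $\delta=2\sigma^{2d+8}$. It gives $|\int V(\tau)\Gamma|\preceq\sigma^{5/2}$. By \eqref{eq:layer} and the separation of the points $x_{j'}$, replacing $w$ by $U_j$ in this integral changes it by $o(\sigma^2)$. Hence
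\begin{equation}\label{eq:zero}
\sigma^{-2}\int_0^\tau\!\!\int M(\tau,t)\,b\,U_j\,\Gamma\,dx\,dt\longrightarrow0 .
\end{equation}

We now compute this limit directly. The function $z^\xi-y_*-\sigma\sum_{j'}\xi_{j'}U_{j'}$ vanishes at $t=0$ on $B(\bar x,4r)$. It is bounded on $(0,\tau)\times B(\bar x,4r)$, and so is its image under $\partial_t-\Delta$. By \eqref{eq:reg} it is $O(t^{3/4})$ on $B(\bar x,2r)$, and the same holds for $\xi'$. Thus, for fixed $(t,x)$, at the point $(\sigma^2t,x_j+\sigma x)$ we have
$$z^\xi=y_*+\sigma U(t,x)+o(\sigma),\qquad z^{\xi'}=y_*+o(\sigma).$$
So $b(\sigma^2t,x_j+\sigma x)\to g'(y_*)$ whenever $U(t,x)\ne0$. By dominated convergence, and because $U=\partial_t(G*\Delta\phi)$, the left side of \eqref{eq:zero} tends to
$$M(\tau,0)g'(y_*)\int_0^\infty\!\!\int U(t,x)G(1,x)\,dx\,dt=-M(\tau,0)g'(y_*)\int G(1,x)\Delta\phi\,dx\ne0 .$$
This contradiction completes the proof.
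\end{proof}

\section{Final Remarks}\label{sec:final}

\emph{The meaning of ``almost every''.} Give the Lipschitz functions the norm $|g(0)|+\norm{g'}_\infty$. The map $\xi\mapsto\gamma_\xi$ is continuous, so the law of $\gamma_\xi$ has compact support. For fixed $\tau_0$, $L$ and $C$, the failure of \eqref{eq:BT} is an open condition on $(f,g)$, by continuous dependence of the solution. Thus having bounded transients is a Borel property. Theorem \ref{teo:generic} then says that it is prevalent in the sense of \cite{HSY}: in $g$ for each $f$, and in $f$ for each nonzero linear $g$.

\emph{Bounded terms do not restore controllability.} Since $\zeta$ is arbitrary, \eqref{eq:BT} persists if we add delay or memory terms that are uniformly bounded in $L^\infty$, even if they depend on the control. Finitely many impulses $I_j$, uniformly bounded in $L^\infty$, are removed by subtracting $\sum_{t_j<t}T(t-t_j)I_j$. We may also change $f$ and $g$ by bounded Lipschitz functions. In particular, we may delete finitely many levels of $\gamma_\xi$, which makes its Lipschitz norm as small as we wish, and then convolve it with a Gaussian, which makes it entire.

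\emph{Comparison with the positive results.} With $f=0$, $\zeta=0$ and $g$ given by \eqref{eq:example}, system \eqref{eq:sys} has the form studied in \cite{GL}, except that its memory term is not bounded. So that hypothesis cannot be replaced by a global Lipschitz condition.

It can be relaxed slightly. Let $f=0$ and $g(y)=o(\log^2|y|)$, and let $z_1$ be a finite sum of Dirichlet eigenfunctions. Use no control until time $\tau-\delta$. Then use a control of norm at most $Ce^{C/\delta}$ that steers the heat equation to $z_1$, which exists by \cite{FZ1}. On the last interval $\norm{z(t)}_2\le Ce^{C/\delta}$, so $\norm{g(z(t))}_2=o(\delta^{-2})$. The memory changes the final state by $O(\delta)+\delta^2o(\delta^{-2})$, which tends to zero, and the system is approximately controllable. Hence the first bound in \eqref{eq:gamma} is of the right type: Theorem \ref{teo:generic}(A) cannot hold with $p<2$.

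Some positivity of the kernel near the diagonal is also needed. Suppose $f=0$ and $M(t,s)=0$ for $t-s$ small. On a short final interval the memory is then a known source, and the argument of \cite{GL} gives approximate controllability for every Lipschitz $g$. In this respect delay and memory behave in opposite ways.

\emph{Other control regions.} Hypothesis (H1) served only to provide a point where $H<R$. If we know only that $\overline\omega\ne\overline\Omega$, take $B(x_*,3\rho_*)\subset\Omega\setminus\overline\omega$. The proof of Lemma \ref{lem:fold}(a), with $\ell$ comparable to $\rho_*$, gives $|h_t(t,x_*)|\le CR$, and so $H(x_*)\le C\tau R$. The three theorems therefore hold for every such $\omega$ in all sufficiently small times.

\emph{Open questions.} We do not know the critical power of the logarithm, nor an explicit $f$ for the case of linear memory. Our proofs do not cover kernels that change sign, the cubic FitzHugh--Nagumo nonlinearity, or controllability with a time horizon that grows as the error tends to zero.

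\end{document}
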